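# Short Proofs for Minimum Cost Source Location Problems with Flow Requirements

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source location problem asks for a cheapest set of vertices in a network whose connectivity to and from each vertex meets the demands of that vertex. Sakashita, Makino and Fujishige proved that the problem with edge-connectivity requirements in undirected networks is strongly NP-hard. We derive this from one identity for a graph with one added vertex. We also give short proofs of their matching logarithmic bounds for the three connectivities $\lambda$, $\kappa$ and $\hat\kappa$. Let $D$ be the total demand. Unless P = NP, none of these problems is approximable within a certain constant times $\ln D$. If capacities and demands are integral, all of them are approximable within $1+\ln D$, even when supplies have monotone concave costs. The upper bound comes from a single flow decomposition and uses no submodularity.

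## 1 Introduction

Many location problems ask where to place facilities so that every user of a network is served well. When the quality of service is measured by the amount of flow, or the number of disjoint paths, between a user and the facilities, they are called *source location problems*. Tamura *et al.* [16] initiated their study.

The input is a network $\mathcal N=(G=(V,A),u)$ with $n$ vertices and capacities $u:A\to\mathbb R_+$, demands $d^-,d^+:V\to\mathbb R_+$, and costs $c:V\to\mathbb R_+$. The problem is

$$
\begin{array}{ll}
\text{Minimize} & \sum_{v\in S}c(v)\\
\text{subject to} & \psi^-(S,w)\ge d^-(w),\quad \psi^+(w,S)\ge d^+(w)\quad (w\in V),\\
& S\subseteq V,
\end{array}\tag{1.1}
$$

where $\psi$ is the arc-connectivity $\lambda$ or one of the vertex-connectivities $\kappa$ and $\hat\kappa$. We write $D=\sum_w (d^-(w)+d^+(w))$.

For $\lambda$ in undirected networks, Arata *et al.* [2] gave polynomial algorithms for uniform costs and for uniform demands. They showed that the general case is weakly NP-hard and asked whether it is strongly NP-hard. The problems with $\kappa$ and $\hat\kappa$ were studied by Ito *et al.* [11] and Nagamochi *et al.* [14], respectively.

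Sakashita, Makino and Fujishige [15] answered the question of [2] and proved an $\Omega(\ln D)$ lower bound on the approximation ratio for all three connectivities. For integral data they also obtained the ratio $1+\ln D$ for an *extended* problem, in which the cost of a source is a monotone concave function of its supply.

For $\lambda$ without supply costs, a logarithmic ratio goes back to Bar-Ilan *et al.* [3]. Kortsarz and Nutov [13] later simplified the upper bounds for (1.1). They prove submodularity through the lattice of minimum cuts and then invoke Wolsey's theorem [17]; concave supply costs are not treated there. Chakrabarty *et al.* [4] studied approximation algorithms for undirected networks with a single sink.

This paper reproves the results of [15] on source location, as follows.

| Result | Proof in [15] | Proof here |
|---|---|---|
| Strong NP-hardness (Theorem 3.1) | four-layer network; classification of its minimal deficient sets | one added vertex; one identity |
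| Lower bound (Theorem 3.2) | minimal deficient sets of three networks | a routing and a cut in each; a smaller network for $\hat\kappa$ |
| Ratio $1+\ln D$ (Theorem 5.4) | a submodularity proof for each connectivity; theory of submodular cover over the reals | one flow decomposition for all connectivities |

We do not reprove the theorems of [15] on general submodular cover, which are no longer needed for these results.

Several ingredients are borrowed. The degree identity in Theorem 3.1 is familiar from Goldberg's network for densest subgraphs [10], and Chandrasekaran *et al.* [5] relate density to vertex cover and set cover. We have not seen the identity applied to source location, although the reduction is elementary and may have been noticed in the single-sink setting of [4]. In Theorem 3.2, the networks for $\lambda$ and $\kappa$ and the use of free pendant vertices for $\hat\kappa$ come from [15]. Our algorithm is a variant of the greedy algorithm of [15], including its restriction to breakpoints, and the final harmonic sum is the usual one [6, 17]. Lemma 5.1 plays the role that Lemma 2 of [13] plays for unit augmentations.

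Section 2 fixes notation and Section 3 proves the hardness results. Section 4 puts the extended problems into a common form, Section 5 approximates them, and Section 6 concludes.

## 2 Definitions and Preliminaries

Let $S\subseteq V$ and $w\in V$. All three connectivities from $S$ to $w$ are $+\infty$ if $w\in S$. Otherwise they are defined as follows.

- $\lambda^-(S,w)$ is the maximum value of a flow from $S$ to $w$.
- $\kappa^-(S,w)$ is $+\infty$ if some arc goes from $S$ to $w$. If there is no such arc, it is the maximum number of internally vertex-disjoint paths from $S$ to $w$.
- $\hat\kappa^-(S,w)$ is the maximum number of paths from $S$ to $w$, any two of which share only $w$.

The value $\psi^+(w,S)$ is $\psi^-(S,w)$ computed with all arcs reversed. Every superset of a feasible set is feasible.

An undirected network has one demand function $d$, and we drop the superscripts. It is equivalent to the directed network with two opposite arcs for each edge, $d^-=d$ and $d^+=0$. Let $u(W)$ be the total capacity of the edges with exactly one end in $W$. The max-flow min-cut theorem gives, for $w\notin S$,

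$$
\lambda(S,w)=\min\{u(W)\mid w\in W\subseteq V\setminus S\}.\tag{2.1}
$$

We use two other textbook facts [1]. A network with integral capacities has an integral maximum flow. Every flow decomposes into flows on cycles and paths, where each path leads from a node of positive net out-flow to a node of negative net out-flow.

Our reductions start from two problems. VERTEX COVER asks for a smallest vertex set meeting every edge of a graph, and is NP-hard [12]. HITTING SET asks for a smallest subset of $U$ meeting every member of a family $\mathcal E$ of nonempty subsets of $U$. It is SET COVER with sets and elements exchanged, so the following is a weak form of [7, Corollary 1.5].

**Theorem 2.1** ([7]). *There is a constant $\gamma>0$ such that, unless* P = NP, *no polynomial time algorithm approximates* HITTING SET *within $\gamma\ln(|U|+|\mathcal E|)$.*

## 3 Intractability of Source Location

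We begin with the question of Arata *et al.*

**Theorem 3.1.** *The source location problem with edge-connectivity requirements in undirected networks is strongly NP-hard, even if only one vertex has positive demand and all other vertices have cost $1$.*

**Proof.** Let $(U,F)$ be an instance of VERTEX COVER, with degree function $\deg$. Give its edges capacity $1$, and give its vertices cost $1$ and demand $0$. Add a vertex $t$ of cost $|U|+1$ and demand $2|F|$, joined to each $v\in U$ by an edge of capacity $\deg v$.

For $X\subseteq U$, let $F[X]$ be the set of edges with both ends in $X$. Counting first the edges at $t$ and then those of $F$, we get

$$
u(X\cup\{t\})=\sum_{v\in U\setminus X}\deg v+\Big(\sum_{v\in X}\deg v-2|F[X]|\Big)=2|F|-2|F[X]|.
$$

By (2.1), a set $S\subseteq U$ is therefore feasible if and only if $U\setminus S$ contains no edge, that is, $S$ is a vertex cover. Since $U$ is feasible and cheaper than $t$, the optimal solutions are exactly the minimum vertex covers. All numbers in the instance are integers of value at most $2|F|+|U|+1$. □

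VERTEX COVER remains NP-hard in graphs of maximum degree three [9], so the theorem holds even with capacities at most $3$.

We turn to the logarithmic lower bound.

**Theorem 3.2.** *Unless* P = NP, *no polynomial time algorithm approximates the source location problem within $(\gamma/2)\ln D$. This holds for each of $\lambda$, $\kappa$ and $\hat\kappa$, in undirected and in directed networks, even with integral data.*

**Proof.** By Section 2 it suffices to treat undirected networks. Let $(U,\mathcal E)$ be an instance of HITTING SET with $|U|=q$ and $|\mathcal E|=p\ge1$. Let $B$ be its incidence graph, in which a vertex $x_e$ for each $e\in\mathcal E$ is adjacent to the elements of $e$. For each connectivity we extend $B$ to a network with a set $Z$ of new vertices such that

$$
\text{for } T\subseteq U,\quad T\cup Z\text{ is feasible}\iff T\text{ is a hitting set}.\tag{3.1}
$$

Unspecified capacities are $1$ and unspecified demands are $0$.

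(i) $\lambda$: Add vertices $t$ and $z$. Join $t$ to each $v\in U$ with capacity $\deg_B v$, and join $z$ to each $x_e$ with capacity $|e|-1$. Put $Z=\{z\}$ and $d(t)=D=\sum_e|e|$.

Suppose that $T$ is a hitting set. For each pair $(v,e)$ with $v\in e$, send one unit along the edge $vt$ if $v\in T$, and along the path $z,x_e,v,t$ otherwise. The edge $zx_e$ carries $|e\setminus T|\le|e|-1$, and the other capacities are clearly respected. So $t$ receives $D$ units.

Suppose that $T$ misses $e$. Start from the set $\{t\}$, whose cut has capacity $D$. Adding a vertex $v\in e$ trades the edge $vt$ for $\deg_B v$ unit edges and leaves the capacity unchanged. After all of $e$ has been added, adding $x_e$ trades $|e|$ for $|e|-1$. The resulting set avoids $T\cup Z$ and has cut capacity $D-1$, so the demand of $t$ is not met.

(ii) $\kappa$: Take $B$ itself, with $Z=\emptyset$ and $d(x_e)=|e|+1$. If $T$ meets $e$, then $\kappa(T,x_e)=+\infty$. Otherwise every path from $T$ to $x_e$ has an internal vertex in $e$, so $\kappa(T,x_e)\le|e|$.

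(iii) $\hat\kappa$: Make the vertices $x_e$ pairwise adjacent, and attach a pendant vertex $z_e$ to each $x_e$. Put $Z=\{z_e\mid e\in\mathcal E\}$ and $d(x_e)=p+1$. The edge $z_ex_e$ and the paths $z_f,x_f,x_e$ $(f\ne e)$ are $p$ paths that share only $x_e$. A vertex of $T\cap e$ gives one more. If $T$ misses $e$, every path from $T\cup Z$ to $x_e$ contains one of the $p$ vertices $z_e$ and $x_f$ $(f\ne e)$, so the demand of $x_e$ is not met.

This proves (3.1). Now assign cost $1$ to the vertices of $U$, cost $0$ to those of $Z$, and cost $q$ to all others. A hitting set $T$ gives a feasible set of cost $|T|$. Conversely, a feasible set $S$ gives a hitting set of size at most its cost: take $S\cap U$ if $S\subseteq U\cup Z$, and $U$ otherwise. Approximation ratios thus carry over to HITTING SET. In each case $D\le(p+q)^2$, and Theorem 2.1 applies. □

The corresponding theorems of [15] assume that NP is not contained in deterministic time $O(N^{\log\log N})$, following [8]. That assumption implies P ≠ NP, so they follow from Theorem 3.2.

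## 4 Extended Source Location Problems

In the extended problems we choose a *supply* $x\in\mathbb R_+^V$ instead of a set. For $w\in V$, define $\psi^-(x;w)$ as $x(w)$ plus the maximum net in-flow at $w$, over flows in which each $v\ne w$ has net out-flow in $[0,x(v)]$. The flows are restricted as follows.

- For $\lambda$, the capacities $u$ are respected.
- For $\kappa$, arcs are uncapacitated and at most one unit enters each $v\ne w$.
- For $\hat\kappa$, arcs are uncapacitated and at most one unit leaves each $v\ne w$.

Reversing all arcs defines $\psi^+(x;w)$. The extended problem is

$$
\begin{array}{ll}
\text{Minimize} & c(x)=\sum_{v\in V}c_v(x(v))\\
\text{subject to} & \psi^-(x;w)\ge d^-(w),\quad \psi^+(x;w)\ge d^+(w)\quad(w\in V),\\
& x\in\mathbb R_+^V.
\end{array}\tag{4.1}
$$

Each $c_v:\mathbb R_+\to\mathbb R_+$ is nondecreasing and concave, and is given by an evaluation oracle. The *integral version* requires $x\in\mathbb Z_+^V$. For $\lambda$ and $\kappa$ these are the problems of [15]; we include $\hat\kappa$ in order to treat all cases together.

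From now on capacities and demands are integral and $D\ge1$. Problem (1.1) is the special case in which $c_v(0)=0$ and $c_v(\delta)=c(v)$ for $\delta>0$. Indeed, a feasible set becomes a feasible supply when each of its vertices is given supply $D$. Conversely, the support of a feasible supply is a feasible set; for $\kappa$ and $\hat\kappa$, decompose an integral maximum flow into paths.

We next describe each of the $2n$ constraints by an ordinary network. Let $i$ be the constraint $\psi^-(x;w)\ge d^-(w)$, and put $d_i=d^-(w)$. We build a network $\mathcal N_i$ with an *entry node* $v_i$ for each $v\in V$.

For $\lambda$, start from $\mathcal N$ and put $v_i=v$. For $\kappa$ and $\hat\kappa$, give all arcs infinite capacity. Split each $v\ne w$ into a node $v'$, which takes its entering arcs, and a node $v''$, which takes its leaving arcs, and add an arc $(v',v'')$ of capacity $1$. Put $v_i=v''$ for $\kappa$, put $v_i=v'$ for $\hat\kappa$, and put $w_i=w$. In all cases, add a sink $t_i$ and an arc $(w,t_i)$ of capacity $d_i$. For a constraint on $\psi^+$, do the same after reversing the arcs of $\mathcal N$.

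Call a flow in $\mathcal N_i$ an *$x$-flow* if its net out-flow lies in $[0,x(v)]$ at each $v_i$ and is zero at all other nodes except $t_i$. Its *value* is the flow into $t_i$. By the definitions,

$$
x\text{ is feasible}\iff\text{every }\mathcal N_i\text{ has an }x\text{-flow of value }d_i.\tag{4.2}
$$

## 5 An Approximation Algorithm for the Extended Problems

### 5.1 The Greedy Algorithm

We may assume $c_v(0)=0$, because an approximation ratio remains valid when a nonnegative constant is added to the objective. Concavity then gives $c_v(a+b)\le c_v(a)+c_v(b)$.

The algorithm maintains a supply $x$ and an $x$-flow $\varphi_i$ in each $\mathcal N_i$. These flows need not be maximum. Let $\mathcal R_i$ be the residual network of $\varphi_i$, and define

- $r_i$ as $d_i$ minus the value of $\varphi_i$, with $r=\sum_i r_i$;
- $m_i(v)$ as the maximum value of a flow from $v_i$ to $t_i$ in $\mathcal R_i$.

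The last arc of $\mathcal N_i$ ensures $m_i(v)\le r_i$. Buying $\delta$ more units at $v$ allows us to decrease $r$ by

$$
g(v,\delta)=\sum_i\min\{\delta,m_i(v)\}.
$$

**Algorithm** GREEDY_SL

**Step 0.** Set $x:=0$, and set $\varphi_i:=0$ for all $i$.

**Step 1.** While $r>0$, do the following.

(I) Among the pairs $(v,\delta)$ with $\delta=m_i(v)>0$ for some $i$, choose a pair $(v^*,\delta^*)$ minimizing $c_v(\delta)/g(v,\delta)$.

(II) Increase $x(v^*)$ by $\delta^*$. For every $i$, augment $\varphi_i$ by an integral flow of value $\min\{\delta^*,m_i(v^*)\}$ from $v^*_i$ to $t_i$ in $\mathcal R_i$.

**Step 2.** Output $x$.

A pair exists in (I): if $r_i>0$, then $m_i(w)=r_i$ for the vertex $w$ of constraint $i$. All supplies and flows stay integral, and each $\varphi_i$ stays an $x$-flow. By (4.2), the output is feasible.

### 5.2 Analysis

Fix any feasible supply $y\in\mathbb R_+^V$. The first two lemmas concern the state at the start of an iteration.

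**Lemma 5.1.** *For every $i$, we have $\sum_{v}\min\{y(v),m_i(v)\}\ge r_i$.*

**Proof.** Let $\varphi$ be a $y$-flow of value $d_i$. Reading negative values as flow on reverse arcs, $\varphi-\varphi_i$ is a flow in $\mathcal R_i$ with net in-flow $r_i$ at $t_i$. Its net out-flow is at most $y(v)$ at each $v_i$, and is zero at the remaining nodes. Decompose it into paths and cycles. The paths ending at $t_i$ start at entry nodes and carry $r_i$ in total. Those starting at $v_i$ carry at most $y(v)$. They also carry at most $m_i(v)$, since they form a flow from $v_i$ to $t_i$ in $\mathcal R_i$. □

**Lemma 5.2.** *The ratio $\rho=c_{v^*}(\delta^*)/g(v^*,\delta^*)$ is at most $c(y)/r$.*

**Proof.** Fix $v$. The inequality $c_v(\delta)\ge\rho\,g(v,\delta)$ holds at $\delta=0$ and, by the choice in (I), at every $\delta=m_i(v)$. Between consecutive such points, $c_v$ is concave and $g(v,\cdot)$ is affine. After the last one, $c_v$ is nondecreasing and $g(v,\cdot)$ is constant. So the inequality holds for all $\delta\ge0$, and Lemma 5.1 gives

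$$
c(y)\ge\rho\sum_v g(v,y(v))=\rho\sum_i\sum_v\min\{y(v),m_i(v)\}\ge\rho r.\qquad\square
$$

**Lemma 5.3.** GREEDY_SL *performs at most $2n^2$ iterations.*

**Proof.** Let $Q_i$ be the set of nodes that can reach $t_i$ along arcs of positive residual capacity. No such arc enters $Q_i$. Hence an augmenting flow to $t_i$ cannot leave $Q_i$, and it creates no residual arc entering $Q_i$. Thus $Q_i$ never grows. In each iteration, some $i$ has $\delta^*=m_i(v^*)>0$. For this $i$ we augment by a maximum flow from $v_i^*$, which removes $v_i^*$ from $Q_i$. There are only $2n^2$ pairs $(i,v)$. □

Let $H(k)=\sum_{j=1}^k1/j$, so that $H(D)\le1+\ln D$.

**Theorem 5.4.** *Suppose that capacities and demands are integral, $D\ge1$, and the costs are nondecreasing and concave. For each of $\lambda$, $\kappa$ and $\hat\kappa$,* GREEDY_SL *is a polynomial time $(1+\ln D)$-approximation algorithm for* (4.1), *for its integral version, and for* (1.1).

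**Proof.** By Lemma 5.3, the algorithm uses $O(n^4)$ maximum flow computations and cost evaluations. Consider an iteration that decreases $r$ by the integer $g=g(v^*,\delta^*)$. By Lemma 5.2,

$$
c_{v^*}(\delta^*)\le\frac gr\,c(y)\le\big(H(r)-H(r-g)\big)\,c(y).
$$

By subadditivity, $c(x)$ is at most the sum of the left-hand sides over all iterations. As $r$ falls from $D$ to $0$, the right-hand sides sum to $H(D)\,c(y)$. Since $x$ is integral and $y$ is an arbitrary feasible real supply, the bound holds for both versions of (4.1), and hence for (1.1). □

**Corollary 5.5.** *For $\kappa$ and $\hat\kappa$, Problem* (1.1) *with arbitrary demands is approximable in polynomial time within $1+\ln2+2\ln n$.*

**Proof.** Finite values of $\kappa$ and $\hat\kappa$ are integers less than $n$. Replacing each demand $d$ by $\min\{\lceil d\rceil,n\}$ therefore preserves the feasible sets and makes $D\le2n^2$. □

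## 6 Conclusion

Undirected source location with edge-connectivity requirements is strongly NP-hard because, after one vertex is added to a graph, the maximum flow from a set to that vertex is twice the number of edges the set covers. For integral capacities and demands, the ratio $1+\ln D$ follows by decomposing the difference of two flows, and this one argument handles $\lambda$, $\kappa$, $\hat\kappa$ and concave supply costs. Together with Theorem 3.2, it recovers the result of [15] that the best polynomial time ratio for these problems is $\Theta(\ln D)$, unless P = NP.
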